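# A Direct Proof that Irreducible Label Factors are Connected Components under the Composition Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the subset 0/1 loss, a multi-label problem splits into one multi-class problem per irreducible label factor. Gasse, Aussem and Elghazel (2015) proved that, for distributions with the Composition property, these factors are the connected components of the graph of pairwise conditional dependencies between labels. We prove their theorem by a single chain of equivalences, which identifies all label factors at once and leaves irreducibility to the last line. The proof needs no auxiliary lemma and no prior existence or uniqueness result for the decomposition. Of the five independence properties used in the original proof, it keeps only Symmetry, Decomposition and Composition. Small examples show that no two of these three suffice.

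## 1. Introduction

In multi-label classification (MLC), one predicts a vector $\mathbf{Y}$ of binary labels from a vector $\mathbf{X}$ of features. Under the subset 0/1 loss, the best prediction is a mode of $p(\mathbf{Y}\mid\mathbf{x})$ (Dembczynski et al., 2012). This mode is much easier to estimate when the labels fall into small blocks that are independent given the features. The smallest such blocks are called irreducible label factors (ILFs).

The main theorem of Gasse et al. (2015), their Theorem 3.4, finds these blocks under the Composition property. Join two labels by an edge when they are dependent given $\mathbf{X}$. Then two labels share an ILF exactly when a path connects them. The original proof first shows that label factors are closed under union and intersection and that the ILFs partition the labels. It then establishes two lemmas on ILFs and treats the two implications separately. Gasse & Aussem later studied the decomposition under other assumptions (2016a) and applied it to F-measure maximization (2016b).

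The graph is a conditional version of the covariance graph of Cox & Wermuth (1993). One could therefore also deduce the theorem from the equivalence of the pairwise and global Markov properties of such graphs (Kauermann, 1996; Banerjee & Richardson, 2003; see Malouche et al., 2013, Theorem 4.2). That route moves the work into a stronger theorem, and we do not take it.

We use only the standard observation that, under Composition, two sets are independent if and only if they are independent pair by pair. This observation is not ours. Versions of it appear in Textor et al. (2015, Proposition 3.5) and Meek & Sadeghi (2026, Proposition 2.1), and Gasse et al. (2015) derive it within their proof. The simplification lies in where it is applied. They apply it to the two halves of an ILF, after developing the theory of ILFs. We apply it to an arbitrary set of labels and its complement, where it turns the definition of a label factor into a statement about the graph. The rest of the original argument can then be removed.

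Section 2 fixes the definitions. Section 3 gives the proof and compares it with the original. Section 4 shows on toy problems that the remaining ingredients are needed.

## 2. Preliminaries

Let $p$ be a joint distribution of the feature set $\mathbf{X}$ and the finite label set $\mathbf{Y}=\{Y_1,\dots,Y_n\}$. No positivity is assumed. Every independence statement below is conditional on $\mathbf{X}$ alone. For disjoint $\mathbf{A},\mathbf{B}\subseteq\mathbf{Y}$ we therefore write

$$\mathbf{A}\perp\!\!\!\perp\mathbf{B}\qquad\text{for}\qquad\mathbf{A}\perp\!\!\!\perp\mathbf{B}\mid\mathbf{X},$$

and we omit the braces around single labels. The statement $\mathbf{A}\perp\!\!\!\perp\emptyset$ always holds.

### 2.1. Conditional independence properties

For pairwise disjoint $\mathbf{A},\mathbf{B},\mathbf{C}\subseteq\mathbf{Y}$, consider the following properties (Pearl, 1988):

- **Symmetry:** $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\ \Rightarrow\ \mathbf{B}\perp\!\!\!\perp\mathbf{A}$.
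- **Decomposition:** $\mathbf{A}\perp\!\!\!\perp(\mathbf{B}\cup\mathbf{C})\ \Rightarrow\ \mathbf{A}\perp\!\!\!\perp\mathbf{B}$.
- **Composition:** $\mathbf{A}\perp\!\!\!\perp\mathbf{B}\ \wedge\ \mathbf{A}\perp\!\!\!\perp\mathbf{C}\ \Rightarrow\ \mathbf{A}\perp\!\!\!\perp(\mathbf{B}\cup\mathbf{C})$.

The first two hold for every distribution, and the third is our hypothesis. Gasse et al. (2015) assume it for all subsets of $\mathbf{X}\cup\mathbf{Y}$ and all conditioning sets, so their hypothesis implies ours.

### 2.2. Label factor decomposition

Both definitions are those of Gasse et al. (2015).

**Definition 2.1.** A set $\mathbf{A}\subseteq\mathbf{Y}$ is a *label factor* if $\mathbf{A}\perp\!\!\!\perp\mathbf{Y}\setminus\mathbf{A}$. An *ILF* is a set that is minimal, under inclusion, among the non-empty label factors.

**Definition 2.2.** The undirected graph $\mathcal{G}$ has node set $\mathbf{Y}$, and distinct labels $Y_i,Y_j$ are adjacent in it exactly when $Y_i\perp\!\!\!\perp Y_j$ fails.

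We identify each connected component of $\mathcal{G}$ with its node set.

## 3. Problem analysis

### 3.1. Irreducible label factor characterization

The last sentence of the following statement is Theorem 3.4 of Gasse et al. (2015).

**Theorem 3.1.** *Assume Composition. Then the label factors are the unions of connected components of $\mathcal{G}$, and the ILFs are the connected components. In particular, two labels lie in a common ILF if and only if a path of $\mathcal{G}$ joins them.*

*Proof of Theorem 3.1.* For all disjoint $\mathbf{A},\mathbf{B}\subseteq\mathbf{Y}$,

$$\mathbf{A}\perp\!\!\!\perp\mathbf{B}\iff\mathbf{A}\perp\!\!\!\perp Y_j\ \text{ for all }Y_j\in\mathbf{B}.\tag{1}$$

The forward implication is Decomposition. For the converse, start from $\mathbf{A}\perp\!\!\!\perp\emptyset$ and add the labels of $\mathbf{B}$ one at a time by Composition. Hence, for any $\mathbf{A}\subseteq\mathbf{Y}$,

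$$
\begin{aligned}
\mathbf{A}\perp\!\!\!\perp\mathbf{Y}\setminus\mathbf{A}
&\iff \mathbf{A}\perp\!\!\!\perp Y_j\ \text{ for all }Y_j\notin\mathbf{A} &&\text{by (1)}\\
&\iff Y_j\perp\!\!\!\perp\mathbf{A}\ \text{ for all }Y_j\notin\mathbf{A} &&\text{by Symmetry}\\
&\iff Y_j\perp\!\!\!\perp Y_i\ \text{ for all }Y_j\notin\mathbf{A},\ Y_i\in\mathbf{A} &&\text{by (1).}
\end{aligned}
$$

So $\mathbf{A}$ is a label factor if and only if no edge of $\mathcal{G}$ leaves $\mathbf{A}$, that is, if and only if $\mathbf{A}$ is a union of connected components. The minimal non-empty unions of components are the components themselves. □

The proof did not assume that each label belongs to exactly one ILF. This follows from the conclusion, since the components of a graph partition its nodes. Closure of the label factors under union and intersection follows as well.

### 3.2. Minimization of the subset 0/1 loss

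The consequence for prediction drawn by Gasse et al. (2015) needs no further assumption.

**Corollary 3.2.** *Assume Composition. Let $\mathbf{C}_1,\dots,\mathbf{C}_L$ be the connected components of $\mathcal{G}$, and let $\mathbf{c}_k$ denote the restriction of a label vector $\mathbf{y}$ to $\mathbf{C}_k$. For almost every $\mathbf{x}$,*

$$p(\mathbf{y}\mid\mathbf{x})=\prod_{k=1}^{L}p(\mathbf{c}_k\mid\mathbf{x}),$$

*and predicting a mode of each $p(\mathbf{C}_k\mid\mathbf{x})$ minimizes the expected subset 0/1 loss.*

*Proof of Corollary 3.2.* Theorem 3.1 and Decomposition give $\mathbf{C}_k\perp\!\!\!\perp(\mathbf{C}_{k+1}\cup\dots\cup\mathbf{C}_L)$, so the factors split off one after another. The expected loss of predicting $\mathbf{y}$ at $\mathbf{x}$ is $1-p(\mathbf{y}\mid\mathbf{x})$. A product of non-negative functions of separate arguments is maximized by maximizing each of them. □

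### 3.3. Comparison with the original proof

Table 1 counts each proof together with the results it relies on. Our two uses of (1) correspond to the two recursions at the end of the original proof. Its lattice theorem and its two lemmas are no longer needed.

*Table 1. Ingredients of the two proofs.*

| | Gasse et al. (2015) | Section 3.1 |
|---|---|---|
| Auxiliary results | their Theorem 3.1 and Lemmas 3.2, 3.3 | none |
| Independence properties | Symmetry, Decomposition, Weak Union, Contraction, Composition | Symmetry, Decomposition, Composition |
| Conditioning sets | $\mathbf{X}$, and $\mathbf{X}$ enlarged by labels | $\mathbf{X}$ |
| Partition into ILFs | established beforehand | part of the conclusion |
| Arguments by contradiction | three | none |
| The two implications | separate arguments | one chain of equivalences |

## 4. Toy problems

Nothing in this section is used in the proof. Its purpose is to check whether further ingredients could be removed.

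The proof of Theorem 3.1 applies to any relation $\perp\!\!\!\perp$ between disjoint subsets of a finite set that holds when one side is empty and has the three properties of Section 2.1. In each of the next three examples, $\mathbf{Y}=\{Y_1,Y_2,Y_3\}$, the relation holds when one side is empty, and $\mathcal{G}$ is well defined. Two of the three properties hold, yet the path characterization fails.

**Example (without Composition).** This is the parity example of Gasse et al. (2015). Let $\mathbf{X}=\emptyset$, let $Y_2,Y_3$ be independent fair bits, and put $Y_1=Y_2\oplus Y_3$. The labels are pairwise independent, so $\mathcal{G}$ has no edge. Each label is determined by the other two, so the only ILF is $\mathbf{Y}$.

**Example (without Decomposition).** Declare $\mathbf{A}\perp\!\!\!\perp\mathbf{B}$ unless $|\mathbf{A}|=|\mathbf{B}|=1$. Symmetry is clear. Composition holds because a singleton $\mathbf{B}\cup\mathbf{C}$ equals $\mathbf{B}$ or $\mathbf{C}$. The graph $\mathcal{G}$ is a triangle, but each single label is an ILF.

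**Example (without Symmetry).** Let $\mathcal{H}$ be the graph whose only edge is $Y_1-Y_2$. Declare $\mathbf{A}\perp\!\!\!\perp\mathbf{B}$ when $\mathbf{B}=\emptyset$, or when $|\mathbf{A}|\le1$ and no edge of $\mathcal{H}$ joins $\mathbf{A}$ to $\mathbf{B}$. For fixed $\mathbf{A}$, the admissible sets $\mathbf{B}$ are all the subsets of one set, so Decomposition and Composition hold. Here $\mathcal{G}=\mathcal{H}$, and the label factors are $\emptyset$, $\{Y_3\}$ and $\mathbf{Y}$. The adjacent labels $Y_1,Y_2$ thus belong to no ILF.

The proof uses (1) twice, once with a set on the left and once with a single label. The single-label case alone does not suffice, even for probability distributions. The next example is an instance of the known gap between local and global Markov properties.

**Example (Composition for single labels only).** Let $\mathbf{X}=\emptyset$ and let $Y_1,Y_3,T$ be independent bits, with $Y_1,Y_3$ fair and $p(T=1)=1/3$. Put $Y_2=Y_1\oplus T$, $Y_4=Y_3\oplus T$ and $\mathbf{Y}=\{Y_1,\dots,Y_4\}$.

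Each of $Y_1,Y_2$ is fair given $(Y_3,T)$, and hence independent of $\{Y_3,Y_4\}$. The same holds with the two pairs exchanged. Within a pair, the labels are fair and differ with probability $1/3$, so they are dependent. Thus $\mathcal{G}$ has exactly the edges $Y_1-Y_2$ and $Y_3-Y_4$, and (1) holds whenever $|\mathbf{A}|=1$. However, both components determine the non-constant variable $T$, so neither is a label factor.

## 5. Discussion & Conclusion

Under Composition, a set of labels is a label factor exactly when no edge of $\mathcal{G}$ leaves it. Proving this first yields the characterization of Gasse et al. (2015) at full strength, together with the existence and uniqueness of the ILF decomposition.

The contribution is a shorter arrangement of known ideas, which specialists in covariance graphs may regard as folklore. We know of no simpler proof, although our detailed comparison covers the 2015 proof only: we could not consult the proofs of Gasse & Aussem (2016a).

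Two other parts of the 2015 paper keep their own interest. Its lattice theorem holds for arbitrary distributions, whereas we recover it only under Composition. Its results on Markov blankets (Theorems 3.5 and 3.6) are logically separate from the characterization and can be combined with the present proof unchanged.
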